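# The rates of convergence of alternating projections in finite dimensions: Limiting angles between convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two subspaces of a Euclidean space, the linear rates at which alternating projections converge from the various starting points are cosines of principal angles. We ask what replaces this finite set for two closed convex sets. Every orbit that does not terminate has an exact rate, the cosine of a limiting angle. We show that a subset of $(0,1)$ is the set of linear rates of two closed convex sets with one common point, in some finite dimension, if and only if it is analytic (Suslin) and bounded away from 1. If the smallest angle between the tangent cones is positive and acute, then the infimum of the limiting angles is the limit of the first $\varepsilon$-angle of Deutsch and Hundal. An example in $\mathbb R^3$ shows that it need not be attained, so that their error bound can be exponentially too large for every nonterminating orbit.

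*MSC:* 41A65; 47H09; 52A20; 28A05

*Keywords:* Alternating projections; Rate of convergence; Angle between convex sets; Critical angles; Analytic sets

## 1. Introduction

A common point of two closed convex sets can be found by projecting onto them in turn. When the sets are subspaces of $\mathbb R^N$, the speed of this method is completely understood. Each starting point leads either to termination or to convergence at the rate $\cos\theta$, where $\theta$ is one of finitely many principal angles. The slowest rate belongs to the Friedrichs angle.

Deutsch and Hundal [6] extended the Friedrichs angle to convex sets. Their *$\varepsilon$-angles* are measured at distance $\varepsilon$ from a point of the intersection, and they bound the error from above. In this paper we ask what becomes of the *other* principal angles. That is, *which sets of rates can one pair of convex sets exhibit at one limit point, as the starting point varies?*

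We have not seen this question raised before. The closest work concerns cones, for which there is a theory of critical angles (Seeger and Sossa [14]). Iusem and Seeger [9] found a cone with uncountably many critical angles. Further properties of angles between convex sets are given in [3], and Fält and Giselsson [7] obtain local rates for smooth convex sets from their tangent spaces. For arbitrary convex sets, Luke, Teboulle and Thao [13, Lemma 5.1] showed that the ratio of successive step lengths is monotone.

For cones, the linear rates at the origin form a relatively closed subset of $(0,1)$. Our main result (Theorem 5.2) shows that the general case is very different: *the possible sets of linear rates are exactly the analytic subsets of $(0,1)$ that are bounded away from* 1. The dimension is finite but depends on the set, and six dimensions suffice for sets in a short enough interval. Thus the linear rates can be precisely the irrational numbers in an interval, or can fail to form a Borel set.

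In Section 2 we attach a *limiting angle* to each orbit. In Section 3 we compare limiting angles with critical angles and with $\varepsilon$-angles. This gives the necessary conditions. It also gives a counterexample to the suggestion at the end of [6] that, for two sets, the bound proved there is always sharp for some starting point. In Section 4 we build a pair of sets and a compact family of starting points that has a prescribed set of angles. In Section 5 we remove all other linear rates by adding a dimension, and deduce the main theorem.

Answers of the same form are known elsewhere in analysis: analytic sets describe the asymptotic values of entire functions [8] and the point spectra of operators on separable Banach spaces [10].

## 2. The problem

Throughout, $C_1,C_2\subset\mathbb R^N$ are closed convex sets with nonempty intersection. We write $P_K$ for the metric projection onto $K$, $d(x,K)$ for the distance to $K$, and $K^\circ$ for the negative dual cone. The *tangent cone* of $C_i$ at $y$ is the closed cone generated by $C_i-y$. The *orbit* of $x$ is the sequence
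$$x_0=x,\qquad x_{2k+1}=P_{C_1}x_{2k},\qquad x_{2k+2}=P_{C_2}x_{2k+1}.$$
A subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. We need the following known facts.

**Fact 2.1** (*Projections*). *Let $K$ be closed and convex and let $p\in K$. Then $p=P_Kx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in K$. The map $P_K$ is nonexpansive.*

**Fact 2.2** (*Convergence*). *Every orbit converges to a point $x_\infty\in C_1\cap C_2$, and $\|x_n-x_\infty\|$ is nonincreasing.*

**Fact 2.3** (*Analytic sets*). *The image of a Borel subset of $\mathbb R^N$ under a real Borel function is analytic. Every nondegenerate interval contains an analytic set that is not Borel.*

**Fact 2.4** (*Sard's theorem in the plane*). *If $X\subset\mathbb R^2$ and a bounded function $g:X\to\mathbb R$ satisfies $|g(\xi)-g(\xi')|\le L\|\xi-\xi'\|^2$, then $g(X)$ has Lebesgue measure zero.*

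For Fact 2.1 see [5]. Fact 2.2 is due to Bregman [4], and Fact 2.3 is in [11, Section 14]. For Fact 2.4, extend $g$ to a $C^{1,1}$ function whose gradient vanishes on $X$ [15, Chapter VI]. By Bates [1], the critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set.

An orbit *terminates* if $x_n=x_\infty$ for some $n$. For a nonterminating orbit, let $\alpha_n(x)$ be the angle between $x_n-x_\infty$ and $x_{n+1}-x_\infty$. The next result is a counterpart, for errors, of the monotonicity of step ratios in [13].

**Proposition 2.5.** *For a nonterminating orbit, the angles $\alpha_n(x)$, $n\ge1$, decrease to a limit $\theta(x)\in[0,\pi/2)$, and*
$$\lim_{n\to\infty}\frac{\|x_{n+1}-x_\infty\|}{\|x_n-x_\infty\|}=\cos\theta(x).\tag{2.1}$$

**Proof.** Assume $x_\infty=0$, let $n\ge 1$, and put $\sigma_n=\|x_n-x_{n+1}\|/\|x_n\|$. By Fact 2.1, $\langle x_n,x_{n+1}\rangle\ge\|x_{n+1}\|^2>0$. Hence $\alpha_n<\pi/2$, and the foot of the perpendicular from $x_{n+1}$ to the line $\mathbb Rx_n$ lies in the segment $[0,x_n]$. This segment is contained in the set onto which $x_{n+1}$ is projected next. Therefore
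$$\sigma_{n+1}\le\sin\alpha_n.\tag{2.2}$$
The law of cosines gives
$$\sigma_n^2=\sin^2\alpha_n+\Big(\cos\alpha_n-\frac{\|x_{n+1}\|}{\|x_n\|}\Big)^2.\tag{2.3}$$
So $\sigma_{n+1}\le\sin\alpha_n\le\sigma_n$, and the two sequences decrease to a common limit. Now (2.1) follows from (2.3). $\square$

**Definition 2.6.** We call $\theta(x)$ the *limiting angle* and $\cos\theta(x)$ the *rate* of the orbit. The rate is *linear* if $\theta(x)>0$. For $y\in C_1\cap C_2$, let $\Theta(C_1,C_2;y)$ be the set of positive limiting angles of the nonterminating orbits that converge to $y$.

Our problem is to determine which sets have the form $\Theta(C_1,C_2;y)$.

## 3. Critical angles and $\varepsilon$-angles

**Definition 3.1.** A number $\theta\in(0,\pi/2)$ is a *critical angle* of the closed convex cones $K_1,K_2$ if there are unit vectors $u\in K_1$ and $v\in K_2$ with
$$\langle u,v\rangle=\cos\theta,\qquad v-(\cos\theta)u\in K_1^\circ,\qquad u-(\cos\theta)v\in K_2^\circ.$$

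This is the notion of [14], with $K_2$ replaced by $-K_2$ and $\theta$ by $\pi-\theta$. It says that $P_{K_1}v=(\cos\theta)u$ and $P_{K_2}u=(\cos\theta)v$.

**Lemma 3.2.** *Every element of $\Theta(C_1,C_2;y)$ is a critical angle of the tangent cones $T_1,T_2$ at $y$. For closed convex cones, $\Theta(K_1,K_2;0)$ is the set of all critical angles, and is relatively closed in $(0,\pi/2)$.*

**Proof.** Let $y=x_\infty=0$ and $\theta=\theta(x)>0$. Along a subsequence of odd $n$, the directions of $x_n,x_{n+1},x_{n+2}$ converge to unit vectors $u\in T_1$, $v\in T_2$, $w\in T_1$, with $\langle u,v\rangle=\cos\theta$.

For $z\in C_2$, divide $\langle x_n-x_{n+1},z-x_{n+1}\rangle\le0$ by $\|x_n\|$ and use (2.1). This gives $u-(\cos\theta)v\in T_2^\circ$. In the same way, $v-(\cos\theta)w\in T_1^\circ$. Testing the last vector against $u$ yields $\langle w,u\rangle\ge1$, so $w=u$.

For cones, the orbit of the vector $v$ in Definition 3.1 has limiting angle $\theta$. Closedness follows from compactness of the unit sphere. $\square$

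**Theorem 3.3** (*Necessary conditions*). *Let $\Theta=\Theta(C_1,C_2;y)$, where $C_1,C_2\subset\mathbb R^N$.*

(1) *$\Theta$ is analytic.*

(2) *If $\theta_1,\dots,\theta_k\in\Theta$ and $\theta_{i+1}\le\theta_i/4$ for each $i$, then $k\le10N/3$. In particular, $\Theta$ is bounded away from $0$.*

(3) *If $N\le4$, then $\Theta$ has measure zero.*

**Proof.** (1) The maps $x\mapsto x_n$ and $x\mapsto x_\infty$ are nonexpansive. So the points whose orbits converge to $y$ without terminating form a Borel set. On it, $\theta$ is a limit of continuous functions. Apply Fact 2.3.

(2) Given a critical triple $(u,v,\theta)$ of the tangent cones, let $m$ and $e$ be the directions of $u+v$ and $u-v$, and let $t=\tan(\theta/2)$. The four vectors
$$u,\qquad v,\qquad v-(\cos\theta)u,\qquad u-(\cos\theta)v$$
are positive multiples of $m+te$, $m-te$, $tm-e$, $tm+e$, respectively. If primes denote a second critical triple, it follows that
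$$\langle tm-e,\,m'+t'e'\rangle\le0,\qquad\langle tm+e,\,m'-t'e'\rangle\le0.$$
Adding these, we obtain
$$t\langle m,m'\rangle\le t'\langle e,e'\rangle\le t'.\tag{3.1}$$
For the given angles $t_{i+1}\le t_i/4$. Thus the Gram matrix $\Gamma=(\langle m_i,m_j\rangle)$ satisfies $\Gamma_{ij}\le4^{-|i-j|}$, and its positive entries sum to at most $5k/3$. The sum of all its entries is nonnegative, so $\sum\Gamma_{ij}^2\le\sum|\Gamma_{ij}|\le10k/3$. Since $\Gamma$ has rank at most $N$,
$$k^2=(\operatorname{tr}\Gamma)^2\le N\sum\Gamma_{ij}^2\le10Nk/3.$$

(3) We may take $N=4$ and consider only the critical triples with $\cos\theta\ge\delta$, for a fixed $\delta>0$. Then $v=P_{T_2}u/\|P_{T_2}u\|$, and hence $m$, is a Lipschitz function of $u$. By (3.1),
$$|t-t'|\le\tfrac12\|m-m'\|^2\le L\|u-u'\|^2.$$
The ray through $u$ meets one of the eight hyperplanes on which a coordinate equals $\pm1$. It does so at a boundary point of the section of $T_1$, because $v-(\cos\theta)u$ is a nonzero normal to $T_1$ orthogonal to $u$. The boundary of a closed convex subset of $\mathbb R^3$ is covered by countably many Lipschitz images of planar sets. By Fact 2.4, the values of $t$ form a null set. $\square$

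We now recall the angles of [6]. For a closed convex set $D\ni0$, the $\varepsilon$-dual cone is $D^{\circ,\varepsilon}=\operatorname{cone}\{x-P_Dx\mid\|x\|\le\varepsilon\}$. Let $D^\varepsilon$ be the closure of $D_1^{\circ,\varepsilon}+D_2^{\circ,\varepsilon}$. The cosine of the $i$th $\varepsilon$-angle is
$$c_i(D_1,D_2;\varepsilon)=\sup\{\varepsilon^{-1}\|P_{D_2\cap D^\varepsilon}P_{D_1\cap D^\varepsilon}x\|\mid x\in D_i\cap D^\varepsilon,\ \|x\|=\varepsilon\}.$$
With $c_{i,k}=c_i(C_1-x_\infty,C_2-x_\infty;\|x_{ik}-x_\infty\|)$, the bound of [6, Theorem 4.6] reads
$$\|x_{2n}-x_\infty\|\le c_{1,1}\Big[\prod_{k=1}^{n-1}c_{2,k}\Big]\|x-x_\infty\|.\tag{3.2}$$

**Theorem 3.4.** *Suppose that the smallest angle $\theta_0$ between a nonzero vector of $T_1$ and a nonzero vector of $T_2$, the tangent cones at $y$, lies in $(0,\pi/2)$. Then*
$$\lim_{\varepsilon\downarrow0}c_i(C_1-y,C_2-y;\varepsilon)=\cos^i\theta_0\quad(i=1,2),\qquad\inf\Theta(C_1,C_2;y)=\theta_0.$$

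**Proof.** Let $y=0$. Since $T_1\cap T_2=\{0\}$, the sum $T_1^\circ+T_2^\circ$ is dense. Also $C_i^{\circ,\varepsilon}\supset T_i^\circ$, so $D^\varepsilon=\mathbb R^N$.

As $\varepsilon\downarrow0$, the sets $C_i/\varepsilon$ increase to a dense subset of $T_i$. Their projections therefore converge to $P_{T_i}$, uniformly on compact sets. Hence $c_i$ tends to the maximum of $\|P_{T_2}P_{T_1}x\|$ over unit vectors $x\in T_i$. Projecting from either cone onto the other multiplies norms by at most $\cos\theta_0$, with equality at a pair of vectors that realizes $\theta_0$. So this maximum is $\cos^i\theta_0$.

Clearly $\theta(x)\ge\theta_0$. Given $s\in(\sin\theta_0,1)$, the convergence of the projections provides a nonzero $x\in C_1$ with $d(x,C_2)<s\|x\|$. Its orbit has $x_\infty=0$ and $\sigma_1<s$. Induction with (2.2) and (2.3) gives $\sigma_n<s$, and hence $x_{n+1}\ne0$, for all $n$. Thus $\sin\theta(x)<s$. $\square$

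Under this hypothesis the exponential rate in (3.2) can be approached as closely as we wish. It cannot always be attained.

**Example 3.5.** *There are a closed convex cone $C_1$ and a disk $C_2$ in $\mathbb R^3$, with $C_1\cap C_2=\{0\}$ and $\theta_0=\pi/4$, such that $\theta(x)>\pi/4$ for every nonterminating orbit. For each such orbit, the ratio of the left side of (3.2) to the right side tends to zero geometrically.*

**Proof.** Put
$$g(s)=\int_0^{|s|}e^{-1/u}\sin^2(1/u)\,du,\qquad\varphi(\beta)=1+\delta g(\sin\beta).$$
For small $\delta>0$ we have $\varphi+\varphi''>0$. So the function $p$ on $\mathbb R^2$ given in polar coordinates by $r\varphi(\beta)$ is convex. Let $C_1$ be its epigraph, and let $C_2=\{(\xi,0)\mid\|\xi-(0,1)\|\le1\}$. Then $T_2$ is the horizontal half-plane $0\le\beta\le\pi$, and $\theta_0=\pi/4$.

Let $\beta_k=\arcsin(1/(k\pi))$, and let $W_k$ be the sector $\beta_k\le\beta\le\pi-\beta_k$. We have $P_{C_1}(\xi',0)=(\xi,p(\xi))$, where $\xi'=\xi+\nabla(p^2/2)(\xi)$. The map $\xi\mapsto\xi'$ is a homeomorphism of the plane. It maps each of the rays $\beta=\beta_k,\ \pi/2,\ \pi-\beta_k$ onto itself, since $\varphi'$ vanishes there. Hence it maps $W_k$ onto itself. The projection onto $C_2$ also keeps the horizontal component in $W_k$, since it moves that component toward $(0,1)$.

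If the orbit does not terminate, then $x_2\in C_2\setminus\{0\}$ lies in some $W_k\times\{0\}$, and all later horizontal components lie in $W_k$. Therefore $\theta(x)\ge\arctan\varphi(\beta_k)>\pi/4$. The ratios of successive left sides of (3.2) tend to $\cos^2\theta(x)<1/2$. By Theorem 3.4, those of the right sides tend to $1/2$. $\square$

## 4. Orbits with prescribed angles

In this section $0<b<\pi/2$, and $A$ is a nonempty analytic subset of $[b,(1+\eta)b)\cap(0,\pi/2)$. The absolute constant $\eta\le1/20$ will be fixed in Lemma 4.1. Put
$$t=\tan(b/2),\qquad B=\{\tan(\theta-b/2)\mid\theta\in A\},\qquad I=[t,(1+5\eta)t).$$
Then $B$ is analytic and $ta<1$ for $a\in B$. Also $B\subset I$, because $s^{-2}\tan s$ decreases on $(0,0.9]$. We work in $\mathbb R^4\times\mathbb R$. One set will be the cone
$$D_2=\{(\xi,h)\mid h\le-t\|\xi\|\},$$
and the other will be an epigraph.

The slope of the epigraph will be a function on the sphere $S^3$ with nested flat terraces. An orbit whose direction lies in a terrace stays there, but an arbitrarily late change of the epigraph can steer it down to a deeper terrace. The use of nested terraces comes from counterexamples to Sard's theorem (see [16,2]). Functions with many critical values were brought into convex geometry by Kuiper [12].

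Fix an integer $q$ such that, for $R\le1$, an open cap of radius $R/2$ in $S^3$ contains $q^2$ disjoint closed caps of radius $R/q$. This is possible because there is room for a constant times $q^3$ of them. Divide $I$ repeatedly into $q^2$ equal intervals, closed on the left and open on the right. A *cell* is one of these intervals that meets $B$; we include $I$ itself. The parent of a cell $J\neq I$ is denoted by $\hat J$.

To each cell $J$ of generation $k$ assign a closed cap $K_J$ of radius $R_J=q^{-k}$. Let $K_J'$ be the concentric open cap of half that radius. We arrange that the caps of the children of $J$ are disjoint and lie in $K'_J$. Removing them from $K_J'$ leaves a connected open set $U_J$, the *terrace* of $J$. We call $K_J\setminus K_J'$ the *shell* of $J$. For $a\in B$, let $\omega_a$ be the common point of the caps $K_J$ with $a\in J$.

Put $v_I=\sup I$. For $J\ne I$ choose
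$$v_J\in[\sup J,\ \sup\hat J],\quad\text{with } v_J\in B\text{ whenever this is possible.}\tag{4.1}$$
Then $0\le v_{\hat J}-v_J\le q^4|J|$.

**Lemma 4.1.** *If $\eta$ is small enough, there is a $C^1$ function $\varphi:S^3\to[\inf B,\infty)$ with the following properties.*

(1) *$\varphi=v_J$ on $U_J$, and $\varphi\le v_J$ on $K_J'$.*

(2) *On the shell of $J$, the gradient $\nabla\varphi$ is zero or points directly away from the center of $K_J$.*

(3) *$\varphi(\omega_a)=a$ and $\nabla\varphi(\omega_a)=0$ for $a\in B$.*

(4) *The function $r\omega\mapsto r(\varphi(\omega)-t/2)$ is convex on $\mathbb R^4$.*

**Proof.** Let $\psi$ be smooth and nonincreasing, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $\delta_J$ be the spherical distance from the center of $K_J$, and set
$$\varphi=v_I-\sum_{J\ne I}(v_{\hat J}-v_J)\,\psi(\delta_J/R_J).$$
The derivatives of each term are supported in its shell, and the shells are disjoint. Since $|J|=|I|R_J^2$, the series converges in $C^1$, and the Hessians of its partial sums are bounded by an absolute constant times $\eta t$.

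Statements (1) and (2) and the lower bound are immediate, and (3) follows from (1) by continuity. For small $\eta$, each partial sum $\varphi_k$ satisfies $(\varphi_k-t/2)\mathrm{Id}+\nabla^2\varphi_k\ge0$. This is the condition for the homogeneous extension of $\varphi_k-t/2$ to be convex, and (4) follows in the limit. $\square$

Let $\lambda(s)=\log(2+1/s)$, and define
$$G(r)=\frac{tr}2+\int_0^r\lambda(s)^{-1/2}\,ds,\qquad f_0(r\omega)=r\Big(\varphi(\omega)-\frac t2\Big)+G(r).$$
The function $f_0$ is strictly convex, and
$$\partial_rf_0(r\omega)=\varphi(\omega)+\lambda(r)^{-1/2},\qquad G''(r)=\frac{\lambda(r)^{-3/2}}{2r(2r+1)}.\tag{4.2}$$
Call $f:\mathbb R^4\to\mathbb R$ *admissible* if it is strictly convex, is $C^1$ off the origin, satisfies $f\ge f_0$, and equals $f_0$ near the origin. An *orbit for $f$* is an orbit for the pair $(\operatorname{epi}f,D_2)$ that starts on $\partial D_2$. These two sets meet only at $0$.

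Write $w(\rho,\omega)=(\rho\omega,-t\rho)$ for the points of $\partial D_2$. For $\xi\ne0$, Fact 2.1 gives
$$P_{\operatorname{epi}f}\,w(\rho,\omega)=(\xi,f(\xi))\iff\rho\omega=\xi+(f(\xi)+t\rho)\nabla f(\xi),\tag{4.3}$$
and
$$P_{D_2}(r\omega,h)=w\Big(\frac{r-th}{1+t^2},\,\omega\Big)\quad\text{if }0<th<r.\tag{4.4}$$
Note that (4.3) involves only the value and the gradient of $f$ at $\xi$.

A *resting direction* is a point $\omega$, with $t\varphi(\omega)<1$, that lies in a terrace or equals some $\omega_a$. An orbit *settles at* $\omega$ if its horizontal components are eventually positive multiples of the resting direction $\omega$. Its limiting angle is then
$$\arctan t+\arctan\varphi(\omega).\tag{4.5}$$
Since $\nabla\varphi(\omega)=0$, relations (4.3) and (4.4) show that the orbit of $w(\rho,\omega)$ settles at $\omega$ once $\rho$ is small. How small depends only on $f$ and $\varphi(\omega)$.

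Call a cell $J$ *good* if $\cos R_J>tv_J$. Subcells of good cells are good, and all sufficiently small cells that contain a given $a\in B$ are good.

**Lemma 4.2** (*Steering*). *Let $f$ be admissible, let $J$ be a good cell and $J'$ a subcell, let $F$ be a finite set of resting directions, and let $\omega\in U_J\setminus F$. For every sufficiently small $\rho_0>0$ there is an admissible $\tilde f$ for which the orbit of $w(\rho_0,\omega)$ settles at a point of $U_{J'}$. It differs from $f$ only on a compact subset of $\{\|\xi\|<\rho_0\}$ that misses the rays through $F$.*

**Proof.** Join $\omega$ to a point of $U_{J'}$ by finitely many geodesic arcs in $K_J'\setminus F$. Each arc is to lie in the closure of a terrace or to cross a shell radially inward. Such a path exists because a terrace stays connected when finitely many points are removed, and no resting direction lies in a shell. Along each arc, $\nabla\varphi$ is zero or points backward, and it vanishes at the end of the arc.

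Choose $\kappa\in(0,t^2/2]$ so small that every closed ball of radius $\kappa$ centered on the path misses the rays through $F$. Below, $c$ denotes positive constants that depend only on $t$ and $J$. We construct the orbit step by step, changing $f$ in one ball at each step.

*Choice of the next point.* Let $\gamma:[0,L]\to S^3$ be the current arc, with unit speed, so that $L\le R_J$. Suppose the orbit has reached $w(\rho,\gamma(s))$, where $\rho\le\rho_0$ and $s<L$. For $s'\in[s,L]$ define $\xi=r\gamma(s')$ by
$$r+M\,\partial_rf_0(\xi)=\rho\cos(s'-s),\qquad\text{where } M=f_0(\xi)+t\rho.$$
The left side increases with $r$, and its limit at $r=0$ is at most $t\rho v_J<\rho\cos R_J$. So there is a unique solution $r>0$, continuous in $s'$. From (4.2) and $f_0\le r\partial_rf_0$ we obtain, for small $\rho_0$,
$$c\rho\le r\le(1-t^2)\rho,\qquad r-tf_0(\xi)\ge cr.\tag{4.6}$$
Since $\gamma(s)=\cos(s'-s)\gamma(s')-\sin(s'-s)\dot\gamma(s')$, we have
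$$\rho\gamma(s)=\xi+M\big(\nabla f_0(\xi)-\tau\dot\gamma(s')\big),\qquad\tau=\frac{\rho\sin(s'-s)}M-\|\nabla\varphi(\gamma(s'))\|.\tag{4.7}$$
Here $\tau\le0$ at $s'=s$, and $\tau\ge0$ at $s'=L$. If $\tau\le1/\lambda(\rho)$ at $s'=L$, take $s'=L$. Otherwise take $s'$ with $\tau=1/\lambda(\rho)$. As $M\ge t\rho$, in either case
$$0\le\tau\le1/\lambda(\rho),\qquad\text{and}\qquad s'=L\ \text{ or }\ s'-s\ge t/\lambda(\rho).\tag{4.8}$$

*A tilted tangent plane.* Define the affine function
$$\ell(\zeta)=f_0(\xi)+\langle\nabla f_0(\xi)-2\tau\dot\gamma(s'),\,\zeta-\xi\rangle.$$
We claim that $\ell<f_0$ on the sphere $\|\zeta-\xi\|=\kappa r$, if $\rho_0$ is small. For $\zeta$ on this sphere, put $r'=\|\zeta\|$ and $\Delta=\|\zeta/r'-\gamma(s')\|$. Using Lemma 4.1(4), the orthogonality of $\dot\gamma$ and $\gamma$, and then (4.2), we get
$$\begin{aligned}f_0(\zeta)-\ell(\zeta)&\ge G(r')-G(r)-G'(r)(r'-r)+\tfrac12G'(r)r'\Delta^2-2\tau r'\Delta\\&\ge c\,\lambda(\rho)^{-3/2}\,\frac{(r'-r)^2}r+r'\Big(\frac{t\Delta^2}4-2\tau\Delta\Big).\end{aligned}$$
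Either $|r'-r|\ge\kappa r/2$ or $\Delta\ge\kappa/4$. In the first case the last line is at least
$$r\big(c\kappa^2\lambda(\rho)^{-3/2}/4-8t^{-1}\lambda(\rho)^{-2}\big),$$
which is positive for small $\rho$. In the second case it is positive as soon as $8\tau/t<\kappa/4$. This proves the claim.

*The change in $f$.* For $\delta>0$, let $\chi$ be the convex $C^1$ function equal to $0$ for $u\le0$, to $u^2/(4\delta)$ on $[0,\delta]$, and to $u/2-\delta/4$ for $u\ge\delta$. Let $\ell_\delta$ be the affine function determined by
$$\ell_\delta(\xi)=f_0(\xi)+\delta,\qquad\frac{\nabla f_0(\xi)+\nabla\ell_\delta}2=\frac{\rho\gamma(s)-\xi}{M+\delta/4}.$$
By (4.7), $\ell_\delta\to\ell$ as $\delta\to0$. So for small $\delta$ the convex set $\{\ell_\delta\ge f_0\}$, which contains $\xi$, lies in the open ball of radius $\kappa r$ about $\xi$. In this ball, where $f=f_0$, replace $f$ by
$$f_0+\chi(\ell_\delta-f_0).$$
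This function is strictly convex, because $(u,u')\mapsto u/2+\chi(u'-u)$ is convex and nondecreasing in $u$. It agrees with $f_0$ near the boundary of the ball. Strict convexity is a local property, so the new $f$ is admissible.

By construction, the new $f$ satisfies (4.3) at $\xi$ with $\omega=\gamma(s)$. For small $\delta$, (4.4) and (4.6) show that the next even iterate is $w(\rho^+,\gamma(s'))$, with $c\rho\le\rho^+\le r$.

*Conclusion.* Successive radii $r$ shrink by a factor of at most $1-t^2$, and $\kappa\le t^2/2$. Hence the balls are disjoint and lie in $\{\|\xi\|<\rho_0\}$. After $n$ steps we have $\rho\ge c^n\rho_0$, so $\lambda(\rho)=O(n)$. By (4.8) and the divergence of the harmonic series, the end of the path is reached in finitely many steps. The later odd iterates lie closer to the origin than all the balls, and the orbit settles at that endpoint. $\square$

**Lemma 4.3** (*Branching*). *Suppose that finitely many settling orbits are given for an admissible $f$. Let one of them start at $z$ and settle in $U_J$, where $J$ is good. Let $J'$ be a subcell of $J$, and let $\varepsilon>0$. Then there are an admissible $\tilde f$, equal to $f$ on $\{\|\xi\|\ge\varepsilon\}$, and a point $z'\in\partial D_2$ with $\|z'-z\|<\varepsilon$, such that the given orbits are unchanged and the orbit of $z'$ for $\tilde f$ settles in $U_{J'}$.*

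**Proof.** Let $(x_n)$ be the orbit of $z$. Both boundaries are $C^1$ hypersurfaces away from $0$. Let $u_n$ be the outer unit normal at $x_n$, so that $x_{n-1}-x_n=d_nu_n$ with $d_n>0$ for $n\ge1$. We first show that
$$\langle u_n,u_{n+1}\rangle<0\qquad(n\ge0).\tag{4.9}$$
For $n\ge1$, Fact 2.1 gives
$$0\ge\langle u_{n+1},x_{n-1}-x_{n+1}\rangle=d_n\langle u_n,u_{n+1}\rangle+d_{n+1}.$$
For $n=0$, write $x_0=w(\rho,\omega)$ and $x_1=(\xi,h)$. From $\langle x_0,x_1\rangle>0$ we get $\langle\omega,\xi\rangle>th>0$. Since $u_0$ is a positive multiple of $(t\omega,1)$, it follows that $\langle u_0,x_0-x_1\rangle<0$. This proves (4.9).

Two distinct boundary points near $x_n$ with the same next iterate would differ by a vector nearly parallel to $u_{n+1}$ and nearly orthogonal to $u_n$. This contradicts (4.9). So each step of the iteration is locally injective from one hypersurface to the other, and hence locally open by invariance of domain.

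Let $F$ be the set of directions at which the given orbits settle, and fix a large even $n$. By openness, there is $z'\in\partial D_2$ within $\varepsilon$ of $z$ whose $n$th iterate is close to $x_n$ and has direction $\omega'\in U_J\setminus F$. Its orbit settles at $\omega'$.

Apply Lemma 4.2 to a late iterate $w(\rho_0,\omega')$ of this orbit. If it is late enough, then $\rho_0<\varepsilon$, and the region $\{\|\xi\|<\rho_0\}$ contains no earlier iterate of $z'$. Moreover, the given orbits meet that region only over the rays through $F$. So neither they nor the earlier iterates of $z'$ are affected. $\square$

**Proposition 4.4.** *There are a strictly convex $f\ge f_0$ with $f(0)=0$ and a compact set $Z\subset\partial D_2$ with the following property. For the pair $(\operatorname{epi}f,D_2)$, the orbits of the nonzero points of $Z$ do not terminate, and their limiting angles form exactly the set $A$.*

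**Proof.** *A tree that represents $B$.* Let $g:\mathbb N^{\mathbb N}\to B$ be a continuous surjection. Call a cell $J$ *marked* if it is good and $v_J\in B$. A *node* is a finite sequence $((n_1,J_1),\dots,(n_k,J_k))$, $k\ge1$, in which $J_1\supsetneq\dots\supsetneq J_k$ are marked cells and $J_k$ contains $g(\beta)$ for some $\beta$ that begins with $n_1,\dots,n_k$. The nodes form a countable forest, ordered by extension.

Along an infinite branch, $v_{J_k}$ tends to $g(n_1,n_2,\dots)\in B$, by continuity of $g$. Conversely, let $a\in B$ be a limit of points $a'\in B$ with $a'>a$. The largest cell $J$ that contains $a$ but not $a'$ has $v_J\in B$, by (4.1). Its length tends to $0$ as $a'\downarrow a$. So $a$ lies in infinitely many marked cells, and it is the limit along some branch. The remaining points of $B$ are isolated from the right, and form a countable set $B_0$.

*The induction.* List the nodes and the points of $B_0$ in one sequence, with each node after its parent. Put $\varepsilon_1=1$. At stage $j$ we choose an admissible $f_j$, equal to $f_{j-1}$ on $\{\|\xi\|\ge\varepsilon_j\}$, and a starting point $z_j$, without changing the orbits of $z_1,\dots,z_{j-1}$.

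Suppose the $j$th item is a point $a\in B_0$ or a node of length one. Then take $f_j=f_{j-1}$ and $z_j=w(\rho,\omega)$, with $\omega=\omega_a$ or $\omega\in U_{J_1}$, respectively. Here $\rho$ is so small that $\|z_j\|<\varepsilon_j$ and the orbit settles at $\omega$. For any other node, Lemma 4.3 gives $f_j$ and a point $z_j$, within $\varepsilon_j$ of the starting point of the parent node, whose orbit settles in the terrace of the last cell of the node.

Next choose $m_j\ge j$ with $\alpha_{m_j}(z_j)<\theta(z_j)+1/j$. Then choose $\varepsilon_{j+1}\le\varepsilon_j/2$ so small that the following holds for every $z\in\partial D_2$ with $\|z-z_j\|\le2\varepsilon_{j+1}$: the iterates of $z$ for $f_j$, up to index $m_j+1$, have horizontal norm greater than $\varepsilon_{j+1}$, and
$$\alpha_{m_j}(z)<\theta(z_j)+1/j.\tag{4.10}$$
These iterates are unaffected by all later stages.

*The limit.* Let $f$ be the pointwise limit of the $f_j$, or the last one if the list is finite. It is convex, and near each nonzero point it equals $f_j$ for all large $j$. Hence it is strictly convex, and the orbits of all the $z_j$ are unchanged. By (4.5) their angles lie in $A$, and they include the angles that correspond to $B_0$.

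The starting points of all descendants of the $j$th item lie within $2\varepsilon_{j+1}$ of $z_j$. So along an infinite branch $j_1<j_2<\cdots$ the starting points converge to a point $z$. Its orbit does not terminate, since $m_{j_k}\to\infty$. By (4.10) and Proposition 2.5, $\theta(z)\le\lim_k\theta(z_{j_k})$. On the other hand, for each $n\ge1$,
$$\alpha_n(z)=\lim_k\alpha_n(z_{j_k})\ge\lim_k\theta(z_{j_k}).$$
Thus $\theta(z)=\lim_k\theta(z_{j_k})$. By the first part of the proof, these angles belong to $A$, and they supply all of its remaining points.

Let $Z$ consist of $0$, the points $z_j$, and the limits along branches. Any sequence of items or branches has a subsequence of one of the following kinds:

- it is constant;
- its roots are distinct, where points of $B_0$ count as roots;
- its members extend one node through distinct children;
- its members agree with one branch on longer and longer initial segments.

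In the last three cases the corresponding points converge to $0$, to the starting point of that node, and to the limit along that branch, respectively. Hence $Z$ is compact. $\square$

## 5. The sets of rates

The pair in Proposition 4.4 may have many other orbits, with unwanted rates. We now add a coordinate that becomes positive on every orbit that fails to join the chosen family, and then decays slowly.

**Lemma 5.1.** *Let $A$ be as in Section 4.*

(1) *There are closed convex sets $C_1,C_2\subset\mathbb R^6$ with $C_1\cap C_2=\{0\}$ and $\Theta(C_1,C_2;0)=A$.*

(2) *If $0<a_0\le\inf A$, there are closed convex sets $C_1,C_2\subset\mathbb R^7$ with $C_1\cap C_2=\{0\}$, $\Theta(C_1,C_2;0)=A\cup\{a_0\}$, and*
$$\langle u,v\rangle\le(\cos a_0)\|u\|\|v\|\qquad(u\in C_1,\ v\in C_2).\tag{5.1}$$

**Proof.** Take $f$ and $Z$ from Proposition 4.4, and put $D_1=\operatorname{epi}f$. Let $Y\subset\partial D_1$ consist of $0$ and all odd iterates of points of $Z$. By Fact 2.2 and Dini's theorem, the iterates tend to $0$ uniformly on $Z$. So $Y$ is compact, and so is its convex hull $K$. Every boundary point of $D_1$ is an extreme point, and therefore
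$$K\cap\partial D_1=Y.\tag{5.2}$$

(1) Define
$$C_1=\{(x,s)\mid x\in D_1,\ s\ge d(x,K)^2\},\qquad C_2=\{(\xi,h,s)\mid h+t\|\xi\|+s^2\le0\}.$$
These sets are closed and convex, and meet only at $0$. Each orbit of a point of $Z$, with $s=0$ appended, is an orbit for them. Hence $A\subset\Theta(C_1,C_2;0)$.

Now let $(x_n,s_n)$ be any nonterminating orbit. A projection onto $C_1$ gives $s_n\ge\max\{s_{n-1},0\}$, since $C_1$ is invariant under increasing $s$. A projection onto $C_2$ gives $s_n=s_{n-1}/(1+2\mu_n)$, where the multiplier $\mu_n\ge0$ is the decrease in the coordinate $h$. In particular $\mu_n\to0$. So if $s_n>0$ for some $n\ge1$, then $\liminf s_n^{1/n}\ge1$, and the limiting angle is $0$.

Otherwise $s_n=0$ for all $n\ge1$. For even $n\ge2$ we then have $x_n=P_{D_2}x_{n-1}$. For odd $n\ge3$, the point $x_n$ lies in $K$ and minimizes $\|x-x_{n-1}\|^2+d(x,K)^4$ over $D_1$. The second term has zero gradient on $K$, so $x_n=P_{D_1}x_{n-1}$. In particular $x_3\in K\cap\partial D_1$. By (5.2), from index 3 on the orbit is a tail of the orbit of a point of $Z$. Its limiting angle lies in $A$.

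(2) Let $L\subset\mathbb R^2$ be a line through $0$ at angle $a_0$ to the first axis, and define
$$C_1=\{(x,s,0)\mid x\in D_1,\ s\ge d(x,K)^2\},\qquad C_2=D_2\times L.$$
Since $f(\xi)\ge(\inf B)\|\xi\|$, nonzero vectors of $D_1$ and $D_2$ make an angle of at least $\inf A$. With the Cauchy–Schwarz inequality this gives (5.1). So all limiting angles are at least $a_0$.

For odd $n$ we have $s_{n+2}\ge(\cos^2a_0)s_n$. If $s_n>0$ for some odd $n$, the limiting angle is therefore exactly $a_0$. This case occurs for the starting point $(0,1,0)$. The other orbits are treated as in (1). $\square$

**Theorem 5.2** (*Characterization of the sets of limiting angles*). *For $A\subset(0,\pi/2)$, the following statements are equivalent.*

(1) *$A=\Theta(C_1,C_2;y)$ for some $N$, some closed convex sets $C_1,C_2\subset\mathbb R^N$, and some $y\in C_1\cap C_2$.*

(2) *Statement (1) holds with $C_1\cap C_2=\{y\}$.*

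(3) *$A$ is analytic, and $A\subset[\delta,\pi/2)$ for some $\delta\in(0,\pi/2)$.*

*There are absolute constants $M_0,\eta>0$ such that, under (3), one can take $N\le M_0\log(\pi/\delta)$ in (2), and $N=6$ if $A\subset[\delta,(1+\eta)\delta)$.*

*If in addition $A$ has a least element $a_0$, the sets can be chosen so that the smallest angle between their tangent cones is $a_0$. Every orbit then terminates or converges linearly. The same bounds on $N$ hold, with 7 in place of 6.*

**Proof.** Clearly (2) implies (1), and (1) implies (3) by Theorem 3.3. Assume (3). If $A$ is empty, take $C_1=C_2=\{0\}$.

Otherwise cover $A$ by the intervals $[b,(1+\eta)b)$ with $b=(1+\eta)^i\delta<\pi/2$, $i\ge0$. There are at most a constant times $\log(\pi/\delta)$ of them. Apply Lemma 5.1(1) to each nonempty piece of $A$, and take the Cartesian products of the resulting sets.

Projections onto products act factor by factor. By (2.1), the rate of an orbit in the product is the largest of the rates of its nonterminating components. Any component may be started at $0$. Hence the set of positive limiting angles of the product is the union of the pieces, which is $A$.

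For the last assertion, use Lemma 5.1(2) with the same $a_0$ for every piece. Inequality (5.1) passes to products and to tangent cones. It is sharp because $a_0$ is a limiting angle. $\square$

Passing to cosines gives the description of the linear rates stated in the Introduction. Here are two special cases.

**Corollary 5.3.** (1) *There are two closed convex sets in $\mathbb R^6$, with one common point, whose linear rates are exactly the irrational numbers in a nondegenerate interval.*

(2) *There are two closed convex sets in $\mathbb R^7$, with one common point, for which the cosines of the $\varepsilon$-angles tend to limits less than 1, and whose set of rates is not a Borel set.*

**Proof.** Apply Theorem 5.2 to angles in a short interval. In (1), take those with irrational cosine. In (2), take a non-Borel analytic set, adjoin the left endpoint of the interval, and use Theorem 3.4. $\square$

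**Remarks.** (a) The logarithmic bound on the dimension has the right order as $\delta\to0$. By Theorem 3.3(2), the set $A=[\delta,\pi/2)$ requires $N\ge\frac3{10}\log_4(\pi/(2\delta))$.

(b) By Theorem 3.3(3), the dimension 6 in Theorem 5.2 cannot be lowered to 4. We do not know whether 5 suffices.

(c) In Corollary 5.3(1), Lemma 3.2 shows that the tangent cones have every number in the interval as a rate. So passing to tangent cones can create rates that no orbit of the original sets has, even though under the hypothesis of Theorem 3.4 it preserves their supremum.

(d) When $A$ has no least element, the pairs built for Theorem 5.2 also have orbits that converge sublinearly. Example 3.5 shows that some sets with no least element occur without such orbits. We have not determined whether all analytic sets bounded away from $0$ do.
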